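\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bw}{\bar w}

\begin{document}
\title{Data-Driven Bidders and the Inefficiency of\\ Mechanisms without Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One object is sold to two or more bidders with private values and correlated signals. A positive share of bidders are data-driven in the sense of Jehiel and Mierendorff. Suppose there are finitely many ex-post values, at least three, and the lowest is zero. For each prior in an explicit open and dense set of positive continuous densities, we show that the welfare loss is bounded away from zero across all individually rational mechanisms without subsidies, whatever their message spaces. The earlier theorem excludes exact efficiency, in smooth two-bidder auctions, for a residual set of priors. With two ex-post values and a mixed population, we show that auctions with bounded payments are generically inefficient in the uniform topology, although a $C^1$-open set of two-bidder priors admits an efficient smooth auction. Allowing both subsidies and general messages generically restores efficiency.\smallskip

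\noindent\textbf{Keywords}: Misspecified Beliefs, Mechanism Design, Efficiency\\
\textbf{JEL Classification Numbers:} D44, D82, D90
\end{abstract}

\section{Introduction}

When values are private and bidders are rational, the second-price auction is efficient however the signals are correlated. This conclusion relies on bidders knowing that their values are private. A bidder who studies records of past bids and realized values, but cannot see past signals, will find that her value is correlated with her opponents' bids. If she takes this correlation at face value, she behaves as though values were interdependent.

\citet[henceforth JM]{JM21} model such data-driven bidders and ask whether an auction can be efficient when they compete with rational ones.\footnote{A revised version was published as \citet{JM24}. Our descriptions of JM's statements and open questions, and their numbering, refer to the 2021 version.} Their Theorem 1 says that with two bidders and at least three ex-post values, and for a residual set of priors, no smooth auction-like mechanism has an efficient equilibrium. In such a mechanism bids are real numbers, the highest adjusted bid wins, and participation is voluntary. Payments are nonnegative, continuously differentiable and weakly increasing in the own bid. JM leave open what happens with two ex-post values, with more bidders, and with more general mechanisms. Their theorem is also silent on whether efficiency can be approximated.

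Our main result, Theorem \ref{thm:main} in Section \ref{sec:main}, has two parts. The first keeps only two of JM's restrictions on the mechanism: participation is voluntary, and payments are nonnegative. Like JM, we set the lowest ex-post value to zero. With at least three ex-post values and any number of bidders, the welfare loss is then bounded away from zero, uniformly over all such mechanisms and all their equilibria. This holds for each prior in an open and dense set, defined by a condition that can be checked directly. Rational bidders need not be present.

The reason is as follows. Consider data-driven bidders who are nearly sure that the object is worthless to them. They hold nearly the same beliefs about their opponents. Since they can stay out and are never subsidized, they can be offered only very small side bets, too small to tell them apart. Their choices are therefore governed by what they believe the object is worth \emph{conditional on winning}. With three or more ex-post values, this perceived value generically ranks them differently from the true expected value.

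The second part of the theorem concerns auctions, in which bids are real numbers and the highest adjusted bid wins, and a population that contains both kinds of bidders. It shows that exact efficiency generically fails for any number of bidders and also with two ex-post values. Payments need only be bounded. They may be discontinuous, non-monotone or negative, and participation may be compulsory.

Section \ref{sec:binary} shows that the binary case is nevertheless special. In a mixed population with affiliated signals, mechanisms without subsidies and with voluntary participation approach efficiency only if the signals are independent. But with two bidders, some correlated priors admit an efficient smooth auction-like mechanism, and these priors contain a $C^1$-open set. The answer to JM's question about two ex-post values thus depends on the topology. In the uniform topology, which is the one they use, their theorem extends.

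Section \ref{sec:disc} examines the limits of the theorem. As a prior from its first part is mixed toward independence, the least attainable loss is of the exact order of the square of the remaining weight on that prior. If the designer can use both subsidies and general messages, exact efficiency is generically attainable. Finally, for mechanisms in which only the winner pays and prices are bounded, the lowest value need not be zero. The first and last of these results are for densities on the simplex of beliefs.

\subsection*{Related literature}

The model and the solution concept are JM's. They build on the analogy-based expectations of \citet{J05} and \citet{JK08}. JM first use genericity results of \citet{GH17} to show that rational bidders force an efficient auction to be a second-price auction. They then show that data-driven bidders do not bid truthfully in it. Our proofs use neither step.

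Efficiency is generically impossible with interdependent values and independent multidimensional signals \citep{JMo01}. The lower bound in Proposition \ref{prop:rate} is a quantitative form of the integrability argument in that paper. Adding incentive constraints so that payments cancel is standard \citep{R87}. \citet{N04} and \citet{JMM12} derive limits to implementation from types that share a belief but differ in preferences. In the first part of our theorem the beliefs of different types may all differ and are known to the designer. It is the participation constraint that keeps her from exploiting the differences.

That limits on transfers weaken the side bets of \citet{CM88} and \citet{MR92} is known from \citet{Ro91}, \citet{DG91} and \citet{KW98}. \citet{CEW21} study the welfare attainable when bidders are cursed, a different inference error. Our positive result for general mechanisms carries out JM's suggestion to use scoring rules, as in \citet{JPZ90} and \citet{MPZJ07}.

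\section{Model}\label{sec:model}

\paragraph{Mechanisms}
There is one object and there are $N\ge2$ bidders. A mechanism consists of measurable message spaces $B_i$, winning probabilities $q_i(b)\ge0$ with $\sum_iq_i(b)\le1$, and payments $p_i(b)$. These functions are measurable, and payments are bounded below. The mechanism is \emph{without subsidies} if $p_i\ge0$ for all $i$.

\begin{defn}
A mechanism is an \emph{auction} if $B_i\subset\mathbb R$ and there are strictly increasing scores $\phi_i:B_i\to\mathbb R$ such that $q_i(b)>0$ only if $\phi_i(b_i)\ge\phi_j(b_j)$ for all $j$.
\end{defn}

JM's \emph{smooth auction-like mechanisms} are two-bidder auctions of a particular kind. Bids lie in a compact interval, and bidder 1 wins if $b_1>\phi(b_2)$, where $\phi$ is an increasing $C^1$ diffeomorphism. Bidder 2 wins if the inequality is reversed, and ties are split evenly. Bidder $i$ pays $W_i(b_i,b_j)$ if she wins and $L_i(b_i,b_j)$ if she loses. Both functions are nonnegative, $C^1$, and weakly increasing in $b_i$.

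\paragraph{Valuations}
Ex-post values lie in $V=\{v^1,\dots,v^K\}$, where $0=v^1<\dots<v^K=1$. Bidder $i$ observes a signal $z_i\in Z$. Conditional on all signals, $v_i$ has distribution $\theta(z_i)\in\Delta V$. Her interim value is $w_i=w(z_i)=\sum_k\theta^k(z_i)v^k$. JM use two descriptions of the signal space, and we allow both.
\begin{itemize}
\item In the \emph{simplex specification}, $Z=\Delta V$ and $\theta(z)=z$.
\item In the \emph{cube specification}, $Z=[0,1]^{K-1}$ and the first coordinate of $z$ is $w(z)$. The map $\theta$ is continuous, and for each $c\in(0,1)$ it maps $\{w=c\}$ bijectively onto the distributions with mean $c$.
\end{itemize}
Let $\mu$ be the uniform probability on $Z$. A \emph{prior} is a continuous and strictly positive density $f$ with respect to $\mu^N$, with marginals $f_i$. The space of priors carries the uniform norm $\|\cdot\|$. All genericity statements hold both in this space and in the subspace of symmetric priors. A set is \emph{residual} if it contains a countable intersection of open and dense sets.

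When a bidder $i$ is fixed, we drop her index. We write $z$ for her signal, $y\in Y=Z^{N-1}$ for her opponents' signals, $\nu=\mu^{N-1}$, and $\bw(y)=\max_{j\ne i}w(z_j)$. Both $w$ and $\bw$ have atomless distributions with support $[0,1]$.

\paragraph{Rational and Misspecified Bidders}
Independently of everything else, each bidder is rational ($s=r$) with probability $\lambda$ and misspecified, or data-driven, ($s=m$) otherwise. Her \emph{type} is $t=(z,s)$, and $w_t=w(z)$. A strategy assigns to each type, measurably, a possibly random message.

A rational type evaluates messages correctly. A misspecified type learns from past play the distribution of her opponents' messages conditional on her ex-post value. She believes that $v_i=v^k$ has probability $\theta^k(z)$, and that given this event the messages follow the learned distribution. In a steady state that distribution is generated by applying the opponents' strategies to signals with density
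\[
h^k(y)=\frac1{\pi^k}\int\theta^k(z)f(z,y)\dd\mu(z),\qquad \pi^k=\mathbb P[v_i=v^k].
\]
Both kinds of bidder can therefore be described by a belief $g_t$ and a value-weighted belief $a_t$ on $Y$:
\begin{align*}
g_{(z,r)}&=f(z,\cdot)/f_i(z), & a_{(z,r)}&=w(z)\,g_{(z,r)},\\
g_{(z,m)}&=\sum_k\theta^k(z)h^k, & a_{(z,m)}&=\sum_k\theta^k(z)v^kh^k .
\end{align*}
Suppose a message yields winning probability $x(y)$ and expected payment $p(y)$ when the opponents have signals $y$ and follow their strategies. Type $t$ perceives its payoff to be
\begin{equation}\label{eq:payoff}
\int(a_tx-g_tp)\dd\nu .
\end{equation}
The functions $g_t$ and $a_t$ do not depend on the mechanism, and they are uniformly continuous in $(t,y)$. With $M_f=\max f/\min f$, they satisfy $1/M_f\le g_t\le M_f$, $0\le a_t\le M_fw_t$ and $\int a_t\dd\nu=w_t$.

\paragraph{Equilibrium}
We allow mixed strategies and ignore null sets of types. Both conventions strengthen the impossibility results.

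\begin{defn}
A strategy profile is a \emph{(data-driven) equilibrium} if almost every type of every bidder maximizes \eqref{eq:payoff}. It is \emph{individually rational} if the maximum is nonnegative for almost every type.
\end{defn}

Individual rationality is automatic if, as in JM, bidders may stay out. We write $x_t$ and $p_t$ for the functions generated by the message of type $t$. Without subsidies, a type with a nonnegative payoff has
\begin{equation}\label{eq:mass}
\int p_t\dd\nu\le M_f\int a_tx_t\dd\nu\le M_f .
\end{equation}

The \emph{loss} of an equilibrium is $\mathbb E[\max_jw_j-\sum_jq_jw_j]$, computed under the true distribution. The equilibrium is \emph{efficient} if its loss is zero. We denote by $\mathcal L(f)$ the infimum of the loss over all individually rational equilibria of all mechanisms without subsidies.

\section{Two Ex-Post Values}\label{sec:binary}

We begin with $K=2$, where a signal is just an interim value in $[0,1]$. Fix a bidder, write $f(y|w)$ for her rational belief, and let $\mathbf 0\in Y$ be the profile in which all opponents have value zero.

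\subsection{Affiliated Signals}

A bidder with a low value should win only against opponents near $\mathbf 0$. A rational bidder weights the gain from such a win by about $f(\mathbf 0|0)$, and a misspecified bidder weights it by about $h^2(\mathbf 0)$. These weights determine what each must expect to pay. If the two payments are too different, no nonnegative payment schedules can stop one type from imitating the other.

\begin{prop}\label{prop:aff}
Let $K=2$, $N\ge2$ and $\lambda\in(0,1)$. If $\mathcal L(f)=0$, then for every bidder
\begin{equation}\label{eq:range}
\min_y\frac{h^1(y)}{f(y|0)}\le\frac{h^2(\mathbf 0)}{f(\mathbf 0|0)}\le\max_y\frac{h^1(y)}{f(y|0)} .
\end{equation}
If $f$ is affiliated, that is, if $\log f$ is supermodular, then $\mathcal L(f)=0$ if and only if the signals are independent.
\end{prop}

Proofs not given in the text are in Appendix \ref{app}.

\subsection{An Efficient Auction}

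Correlation alone does not preclude efficiency.

\begin{example}\label{ex}
Let $N=2$ and $\gamma\in(0,1/2)$, and let
\[
f^\circ(w,y)=1+\gamma\varphi(w,y),\qquad\varphi(w,y)=\cos\bigl(20\pi(w-y)\bigr)-\cos\bigl(40\pi(w-y)\bigr).
\]
The marginals are uniform, and the covariance is $3\gamma/(1600\pi^2)>0$.
\end{example}

Since the covariance is not zero, JM's inefficiency results for the second-price and first-price auctions (their Propositions 1 and 2) apply to this prior. Another payment rule does better.

\begin{prop}\label{prop:ex}
Let $K=N=2$ and $\lambda\in[0,1]$, and let $\gamma>0$ be sufficiently small. Every $C^1$ prior that is sufficiently close to $f^\circ$ in the $C^1$ norm admits a smooth auction-like mechanism with an efficient and individually rational equilibrium.
\end{prop}

The auction gives the winner a discount on the second price. It also charges every bidder a fee that rises with her bid, at a rate that depends on the opponent's bid. The two kinds of bidder assess the fee differently, and the difference is chosen to offset the misspecified bidder's error.

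\section{General Mechanisms and Auctions}\label{sec:main}

We return to arbitrary $K$. For a fixed bidder, let
\[
G(c)=\nu(\bw<c),\qquad H^k(c)=\int_{\{\bw<c\}}h^k\dd\nu,\qquad\rho^k=\lim_{c\downarrow0}\frac{H^k(c)}{G(c)} .
\]
For $c\le v^2$, $G(c)$ is proportional to $c^d$, with $d=(K-1)(N-1)$ in the simplex specification and $d=N-1$ in the cube specification. The limit $\rho^k$ exists because $h^k$ is continuous. In the cube specification it is the average of $h^k$ over the face $\{\bw=0\}$. In the simplex specification this face is a single point $y^0$, and $\rho^k=h^k(y^0)$. Up to a factor that does not depend on $k$, it then equals
\[
\frac{\mathbb P[v_i=v^k\mid z_{-i}=y^0]}{\mathbb P[v_i=v^k]} .
\]
Let $\mathcal D$ be the set of priors such that, for some bidder, $\rho^2,\dots,\rho^K$ are not all equal. In words, the news that all opponents are very weak changes the relative likelihood of two positive ex-post values.

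\begin{thm}\label{thm:main}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] Suppose $K\ge3$ and $\lambda\in[0,1)$. Then $\mathcal D$ is open and dense, and $\mathcal L(f)>0$ for every $f\in\mathcal D$. That is, the loss is bounded away from zero across all individually rational equilibria of all mechanisms without subsidies.
\item[(b)] Suppose $K\ge2$ and $\lambda\in(0,1)$. For an open and dense set of priors, no auction without subsidies has an efficient and individually rational equilibrium. For a residual set of priors, no auction with bounded payments has an efficient equilibrium, individually rational or not.
\end{enumerate}
\end{thm}

\begin{rem}[Comparison with JM]
In an efficient equilibrium of an auction-like mechanism almost every type participates, so it is an individually rational equilibrium of an auction without subsidies. Each part of Theorem \ref{thm:main} therefore implies JM's Theorem 1. Part (b) also gives its conclusion for two ex-post values and for more than two bidders, the cases raised in their Remarks 1 and 2.
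\end{rem}

\begin{rem}[Genericity]
The proof of Lemma \ref{lem:generic} exhibits a prior $f^*$ such that the segment from any prior to $f^*$ has at most two points outside $\mathcal D$. In the simplex specification $f^*$ is a polynomial, so $\mathcal D$ is also open and dense among $C^1$ priors with the $C^1$ norm. By Proposition \ref{prop:ex}, inefficiency is not generic in that norm when $K=N=2$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\paragraph*{Genericity}
The claim about $\mathcal D$ follows from the first lemma, which holds for all $K\ge2$.

\begin{lem}\label{lem:generic}
For any bidder and any $k\ne l$, the set of priors with $\rho^k\ne\rho^l$ is open and dense.
\end{lem}

\paragraph*{From Approximate to Exact Efficiency}
Let $A_t(c)=\int_{\{\bw<c\}}a_t\dd\nu$. This is the gross payoff that type $t$ expects from beating exactly the opponents with values below $c$. Along a sequence of mechanisms whose loss vanishes, payments may concentrate on ever smaller events. We therefore represent their limits by measures.

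\begin{lem}\label{lem:limit}
Let $K\ge2$ and suppose $\mathcal L(f)=0$. Fix a bidder and a finite set $S$ of types whose sophistication levels have positive probability. There are finite nonnegative measures $(P_t)_{t\in S}$ on $Y$ such that for all $t,t'\in S$,
\begin{equation}\label{eq:system}
A_t(w_t)-\int g_t\dd P_t\ \ge\ \max\Bigl\{0,\ A_t(w_{t'})-\int g_t\dd P_{t'}\Bigr\}.
\end{equation}
In particular, $P_t(Y)\le M_fA_t(w_t)$.
\end{lem}

\paragraph*{Two Misspecified Types}
Let $f\in\mathcal D$ and suppose $\mathcal L(f)=0$. Choose a bidder and $k,l\ge2$ with $\rho^k>\rho^l$, and choose $\eta>1$ with $\rho^k>\eta\rho^l$. For small $c>0$, consider two misspecified types. Type $t$ gives probability $c/v^k$ to $v^k$, and type $t'$ gives probability $\eta c/v^l$ to $v^l$. Both give the remaining probability to $v^1=0$. Then
\[
w_t=c,\qquad w_{t'}=\eta c,\qquad A_t=cH^k,\qquad A_{t'}=\eta cH^l,\qquad g_t-g_{t'}=c\psi,
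\]
where $\psi=(h^k-h^1)/v^k-\eta(h^l-h^1)/v^l$ does not depend on $c$.

Apply Lemma \ref{lem:limit} to $\{t,t'\}$ and put $\Delta=P_{t'}-P_t$. The two incentive constraints are
\begin{equation}\label{eq:two}
c\bigl[H^k(\eta c)-H^k(c)\bigr]\le\int g_t\dd\Delta,\qquad
\int g_{t'}\dd\Delta\le\eta c\bigl[H^l(\eta c)-H^l(c)\bigr].
\end{equation}
Add them and divide by $cG(c)$. Since $G(\eta c)=\eta^dG(c)$, we obtain, as $c\downarrow0$,
\begin{equation}\label{eq:contra}
(\rho^k-\eta\rho^l)(\eta^d-1)+o(1)\le\frac1{G(c)}\int\psi\dd\Delta .
\end{equation}
The left-hand side has a positive limit. By the last statement of Lemma \ref{lem:limit}, $P_t$ and $P_{t'}$ have mass $O(cG(c))$, so the right-hand side tends to zero. This contradiction proves part (a).\qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

\paragraph*{Common Bids}
We consider bidder 1. The following is the only property of auctions that we use.

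\begin{lem}\label{lem:pool}
Let $\lambda\in(0,1)$. In an efficient equilibrium of an auction, types $(z,r)$ and $(z,m)$ place the same deterministic bid for almost every $z$.
\end{lem}

\paragraph*{Three Incentive Constraints}
Call $(z,z',\varepsilon)$ a \emph{test} if $\varepsilon>0$ and $w:=w(z)<w':=w(z')$. For a test, let $I=\{y:w\le\bw(y)<w'\}$ and
\begin{align*}
D_f&=f(z,\cdot)+\varepsilon g_{(z,m)}-f(z',\cdot),\\
\Gamma_f&=\int_I\bigl[wf(z,\cdot)+\varepsilon a_{(z,m)}-w'f(z',\cdot)\bigr]\dd\nu .
\end{align*}
Both $\|D_f\|$ and $\Gamma_f$ are continuous in $(f,z,z')$.

Consider an efficient equilibrium of an auction in which $\int|p_t|\dd\nu\le M$ for almost every type. For almost every signal $z$, both types optimize, win exactly when $\bw<w(z)$ up to a null set, and by Lemma \ref{lem:pool} face a common payment function $p_z$. Take a test whose signals have these properties and satisfy the bound $M$, and put $R=p_{z'}-p_z$. Neither $(z,r)$ nor $(z,m)$ gains from the bid of $z'$, and $(z',r)$ does not gain from the bid of $z$. Thus
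\begin{gather*}
\int_Iwf(z,\cdot)\dd\nu\le\int f(z,\cdot)R\dd\nu,\qquad
\int_Ia_{(z,m)}\dd\nu\le\int g_{(z,m)}R\dd\nu,\\
-\int_Iw'f(z',\cdot)\dd\nu\le-\int f(z',\cdot)R\dd\nu .
\end{gather*}
Adding these inequalities with weights $1$, $\varepsilon$ and $1$ gives $\Gamma_f\le\int D_fR\dd\nu$, and hence
\begin{equation}\label{eq:test}
\Gamma_f\le2M\|D_f\| .
\end{equation}
The signals we allowed are dense. By continuity, \eqref{eq:test} holds for every test.

\paragraph*{A Dense Set of Priors That Fail a Test}
The remaining step makes the payments cancel exactly. This takes some care, because a change in the prior also changes the misspecified belief.

\begin{lem}\label{lem:perturb}
The priors that admit a test with $D_f=0$ and $\Gamma_f>0$ are dense.
\end{lem}

For each positive integer $M$, let $\mathcal O_M$ be the set of priors for which some test violates \eqref{eq:test}. It is open by continuity and dense by Lemma \ref{lem:perturb}. On the residual set $\bigcap_M\mathcal O_M$, no auction with bounded payments has an efficient equilibrium.

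Since $M_f$ is continuous in $f$, the set of priors with $\Gamma_f>2M_f\|D_f\|$ for some test is also open and dense. By \eqref{eq:mass}, on this set no auction without subsidies has an efficient and individually rational equilibrium. This proves part (b).\qed

\section{Discussion and Extensions}\label{sec:disc}

We discuss in turn the size of the loss, the role of subsidies, and the normalization of the lowest value.

\subsection{The Size of the Loss}

To vary the strength of the correlation while holding the marginals fixed, let $f_\gamma=(1-\gamma)\prod_if_i+\gamma f$.

\begin{prop}\label{prop:rate}
Consider the simplex specification with $K\ge3$, $N\ge2$, $\lambda\in[0,1)$ and $f\in\mathcal D$. There are constants $C_1,C_2>0$, independent of $\gamma$, such that
\[
C_1\gamma^2\le\mathcal L(f_\gamma)\le C_2\gamma^2\qquad\text{for all }\gamma\in(0,1].
\]
The upper bound is met by an equilibrium of a second-price auction with a finite grid of bids.
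\end{prop}

Along this family, no individually rational mechanism without subsidies reduces the loss of that second-price auction by more than a constant factor.

\subsection{Mechanisms with Subsidies}

Part (a) of Theorem \ref{thm:main} excludes subsidies, and part (b) restricts messages. In their Section 5.3, JM ask whether efficiency can be implemented, at least virtually, without such restrictions. Generically it can be implemented exactly.

\begin{prop}\label{prop:subsidy}
Let $K\ge2$, $N\ge2$ and $\lambda\in[0,1]$. For an open and dense set of priors, there is a direct mechanism with bounded, possibly negative, payments in which truth-telling is an efficient and individually rational equilibrium.
\end{prop}

The difficulty JM point to is that a scoring rule is effective only against large misreports. We use it only to deter lies about sophistication, which generically are always large. Lies about the signal are deterred by separate payments for each kind of bidder. For $K\ge3$ and $\lambda<1$, subsidies are thus generically both necessary and sufficient for efficiency with voluntary participation.

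\subsection{The Lowest Value}

The normalization $v^1=0$ matters when it is combined with a sign restriction on payments. Raising all values by $\underline v>0$ affects incentives as does replacing $p_i$ by $p_i-\underline vq_i$, and it weakly increases the loss of any allocation. Theorem \ref{thm:main}(a) then covers the mechanisms with $p_i\ge\underline vq_i$, which never sell below the lowest possible value. The residual statement in part (b) is unaffected by such a shift. So is the following version of part (a), in which losers neither pay nor receive anything.

\begin{prop}\label{prop:winner}
Consider the simplex specification with $K\ge3$, $N\ge2$, $\lambda\in[0,1)$ and $f\in\mathcal D$. For every $C>0$, the loss is bounded away from zero across all equilibria, individually rational or not, of all mechanisms with $|p_i|\le Cq_i$ for all $i$.
\end{prop}

We have given necessary conditions for $\mathcal L(f)=0$. Apart from the affiliated binary case, we have not characterized the priors for which it holds.

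\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:aff}}

We use Lemma \ref{lem:limit}, whose proof is independent of this one. Suppose $\mathcal L(f)=0$ and fix a bidder. Put $d=N-1$ and
\[
g^r=f(\cdot|0),\qquad\alpha^r=f(\mathbf 0|0),\qquad g^m=h^1,\qquad\alpha^m=h^2(\mathbf 0).
\]
Fix a positive integer $J$, let $u_j=j/J$, and apply the lemma to the types $(cu_j,s)$ with $0\le j\le J$ and $s\in\{r,m\}$. As $c\downarrow0$, we have $g_{(cu_j,s)}\to g^s$ uniformly, and
\[
c^{-(d+1)}A_{(cu_j,s)}(cu_{j'})\to\alpha^su_ju_{j'}^d .
\]
The measures $c^{-(d+1)}P_{(cu_j,s)}$ therefore have bounded mass. Along a sequence $c\downarrow0$ they converge weakly to nonnegative measures $P^s_j$, with $P^s_0=0$. Write $\tau^s_j=\int g^s\dd P^s_j$. In the limit, the constraints \eqref{eq:system} between adjacent types of the same sophistication become
\[
\alpha^su_j(u_{j+1}^d-u_j^d)\le\tau^s_{j+1}-\tau^s_j\le\alpha^su_{j+1}(u_{j+1}^d-u_j^d).
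\]
Summing over $j$ gives $|\tau^s_J/\alpha^s-d/(d+1)|\le1/J$. For $s'\ne s$, the constraint that $(c,s)$ does not imitate $(c,s')$ becomes
\[
\tau^s_J\le\int g^s\dd P^{s'}_J\le\tau^{s'}_J\max_y\frac{g^s(y)}{g^{s'}(y)} .
\]
Letting $J\to\infty$ yields $\alpha^s/\alpha^{s'}\le\max g^s/g^{s'}$. The two choices of $s$ give \eqref{eq:range}.

Now let $f$ be affiliated, with $\mathcal L(f)=0$. Affiliation gives $f(w,y)f(0,\mathbf 0)\ge f(w,\mathbf 0)f(0,y)$. Multiplying by $1-w$ and integrating shows that the minimum in \eqref{eq:range} is attained at $\mathbf 0$. Hence $h^1(\mathbf 0)\le h^2(\mathbf 0)$. By Bayes' rule, this says that $\mathbb E[w_i|\mathbf 0]\ge\mathbb E[w_i]$.

Affiliation also makes $f(w,y)/f(w,\mathbf 0)$ nondecreasing in $w$. So the distribution of $w_i$ given $y$ first-order stochastically dominates its distribution given $\mathbf 0$. By the previous inequality the two have the same mean for almost every $y$, and they must then coincide. Thus each bidder's signal is independent of the profile of the other signals, and $f$ is a product.

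Conversely, if $f$ is a product, then $a_t=w_tg_t$ for all types. Truthful bidding is then an efficient and individually rational equilibrium of the second-price auction.\qed

\subsection{Proof of Proposition \ref{prop:ex}}

Bids lie in $[0,1]$ and the higher bid wins. We construct the payments for one bidder; the other is treated in the same way. For $C^1$ functions $\alpha$ and $\delta$ to be chosen, let $\omega(u,y)=\frac12+\alpha(u)\varphi(u,y)$ and
\[
L(b,y)=\int_0^bu\,\omega(u,y)\dd u,\qquad W(b,y)=L(b,y)+y\bigl(1-\delta(y)\bigr).
\]
This is a smooth auction-like mechanism if $\omega\ge0$ and $\delta\le1$. Against a truthful opponent, the derivative of the payoff of type $t$ with respect to her bid is
\[
\Lambda_t(b)=a_t(b)-b\bigl(1-\delta(b)\bigr)g_t(b)-b\int_0^1\omega(b,y)g_t(y)\dd y .
\]
It vanishes at $b=w$ for both types with value $w$ if
\begin{equation}\label{eq:linear}
\begin{aligned}
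\delta(w)f(w,w)&=\int_0^1\omega(w,y)f(w,y)\dd y,\\
h^2(w)-\bigl(1-\delta(w)\bigr)g_{(w,m)}(w)&=\int_0^1\omega(w,y)g_{(w,m)}(y)\dd y .
\end{aligned}
\end{equation}
For each $w\in[0,1]$ this is a linear system in $(\delta(w),\alpha(w))$. Its coefficients are $C^1$ in $w$ whenever $f$ is $C^1$.

We first solve it for $f^\circ$. We have $\varphi(w,w)=0$, $\int\varphi\dd y=0$ and $\int\varphi^2\dd y=1$. Moreover $h^2=1+\gamma\chi$ and $h^1=1-\gamma\chi$, where
\[
\chi(y)=2\int_0^1w\varphi(w,y)\dd w=-\frac{\sin(20\pi y)}{10\pi}+\frac{\sin(40\pi y)}{20\pi}.
\]
Let $X(w)=\int\varphi(w,y)\chi(y)\dd y$. Then $|\chi|\le1/20$, and $|X|\le1/20$ by the Cauchy--Schwarz inequality. Since $g_{(w,m)}=1+\gamma(2w-1)\chi$, system \eqref{eq:linear} is equivalent to
\[
\delta(w)=\tfrac12+\gamma\alpha(w),\qquad
\alpha(w)\Bigl[1+(2w-1)\bigl(\gamma\chi(w)-X(w)\bigr)\Bigr]=-\bigl(\tfrac32-w\bigr)\chi(w).
\]
The bracket is at least $9/10$. So the system is nonsingular for every $w$, and $|\alpha|\le1/12$. It follows that $1/3\le\omega\le2/3$ and $0<\delta<1$.

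With these bounds, differentiating in $w$ gives $\partial\Lambda_{(w,s)}(b)/\partial w=1+O(\gamma)$, uniformly in $(w,s,b)$. Fix $\gamma$ so small that this derivative exceeds $1/2$. The nonsingularity of \eqref{eq:linear} and the inequalities $\omega>0$, $\delta<1$ and $\partial\Lambda/\partial w>0$ hold uniformly on compact sets. They therefore persist for all priors in a $C^1$ neighborhood of $f^\circ$.

For these priors $\Lambda_{(b,s)}(b)=0$, so $\Lambda_{(w,s)}(b)$ has the sign of $w-b$. Bidding $w$ is thus optimal for both types. Bidding zero yields zero, so the equilibrium is individually rational.\qed

\subsection{Proof of Lemma \ref{lem:generic}}

Both $\pi^k$ and $\pi^k\rho^k$ are continuous linear functionals of $f$. Hence
\[
\Psi(f)=(\pi^k\rho^k)\pi^l-(\pi^l\rho^l)\pi^k
\]
is a continuous quadratic form, and the set in question, $\{\Psi\ne0\}$, is open. For density it suffices to find one symmetric prior $f^*$ with $\Psi(f^*)\ne0$. Indeed, $\Psi$ then has at most two zeros on the segment from any prior to $f^*$.

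Let $\bar\theta^k=\int\theta^k\dd\mu$. Consider the space of functions $\xi=\sum_n\xi^n\theta^n$ with $\int\xi\dd\mu=0$. The $\theta^n$ are linearly independent, because $\theta$ maps onto $\Delta V$. On this space the linear functionals
\[
\xi\mapsto\xi^1\qquad\text{and}\qquad\xi\mapsto\Omega(\xi)=\int\xi\,\bigl(\theta^k/\bar\theta^k-\theta^l/\bar\theta^l\bigr)\dd\mu
\]
are nonzero, as one sees by evaluating them at $\theta^1-\bar\theta^1$ and at $\theta^k/\bar\theta^k-\theta^l/\bar\theta^l$, respectively. Choose $\xi$ at which neither vanishes. For small $\gamma>0$, the function $f^*=1+\gamma\sum_{i<j}\xi(z_i)\xi(z_j)$ is a symmetric prior with uniform marginals. For bidder $i$ it gives $h^k(y)-h^l(y)=\gamma\Omega(\xi)\sum_{j\ne i}\xi(z_j)$. Since $\xi=\xi^1$ on $\{w=0\}$, we obtain $\rho^k-\rho^l=\gamma(N-1)\Omega(\xi)\xi^1\ne0$.\qed

\subsection{Proof of Lemma \ref{lem:limit}}

Let $x^*_t=\mathbf 1\{\bw<w_t\}$. If $w_i>\bw$, the realized loss is at least $(1-q_i)(w_i-\bw)$. If $w_i<\bw$, it is at least $q_i(\bw-w_i)$. For each $s$, therefore,
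\begin{equation}\label{eq:loss}
\text{loss}\ \ge\ \mathbb P[s_i=s]\,(\min f)\iint|w(z)-\bw|\,\bigl|x_{(z,s)}-x^*_{(z,s)}\bigr|\dd\nu\dd\mu(z).
\end{equation}

Take a sequence of individually rational equilibria of mechanisms without subsidies, with outcomes $(x^n,p^n)$ and losses tending to zero. The weight $|w-\bw|$ is positive almost everywhere, and $|x^n_t-x_t^*|\le1$. So \eqref{eq:loss} implies that $e_n(t)=\int|x^n_t-x^*_t|\dd\nu$ tends to zero in $L^1(\mu)$, for each sophistication level of positive probability. Along a subsequence it tends to zero almost everywhere.

Thus there is a dense set of types of those levels for which $e_n(t)\to0$, and which optimize and have a nonnegative payoff in every equilibrium of the sequence. By a diagonal choice and after passing to a further subsequence, we find for each $t\in S$ types $t_n\to t$ in this set with $e_n(t_n)\to0$. Since $\bw$ is atomless, $x^n_{t_n}\to x^*_t$ in $L^1(\nu)$.

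By \eqref{eq:mass}, the nonnegative measures $p^n_{t_n}\dd\nu$ have mass at most $M_f$. As $Y$ is compact, they converge weakly along a further subsequence to measures $P_t$. Moreover $a_{t_n}\to a_t$ and $g_{t_n}\to g_t$ uniformly. The participation constraint of $t_n$, and the constraint that $t_n$ does not gain by imitating $t'_n$, therefore converge to \eqref{eq:system}. The bound on $P_t(Y)$ follows from $g_t\ge1/M_f$.\qed

\subsection{Proof of Lemma \ref{lem:pool}}

We may draw the signals from $\mu^N$, which has the same null sets as the prior. The pairs $(w_j,S_j)$, where $S_j=\phi_j(b_j)$, are then independent across bidders. Efficiency requires that the bidder with the highest value almost surely has a highest score. Given any $w_1,w_2>0$, the remaining bidders have lower values with positive probability. Hence, almost surely, $w_1>w_2$ implies $S_1\ge S_2$, and $w_1<w_2$ implies $S_1\le S_2$.

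For $c\in(0,1)$, let $\underline S(c)$ be the essential supremum of $S_2$ on $\{w_2<c\}$, and let $\overline S(c)$ be its essential infimum on $\{w_2>c\}$. By Fubini's theorem, $\underline S(w_1)\le S_1\le\overline S(w_1)$ almost surely. If $c<c'$, the event $c<w_2<c'$ has positive probability, so $\overline S(c)\le\underline S(c')$. The open intervals $(\underline S(c),\overline S(c))$ are therefore disjoint, and only countably many of them are nonempty.

Since $w_1$ is atomless, $S_1=\underline S(w_1)$ almost surely. As $\phi_1$ is injective, the bid is almost surely a function of $w_1$ alone. Both sophistication levels have positive probability, which gives the claim.\qed

\subsection{Proof of Lemma \ref{lem:perturb}}

We use the following fact here and in the proof of Proposition \ref{prop:subsidy}.

\medskip\noindent\textbf{Fact.} \emph{Let $E\subset C(Z)$ be a finite-dimensional subspace and let $z\ne z'$. There is $\beta\in C(Z)$, orthogonal to $E$ in $L^2(\mu)$, with $\beta(z)=0$, $\beta(z')=1$ and $\|\beta\|\le2$.}\medskip

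To see this, note that the continuous functions vanishing at $z$ and $z'$ are dense in $L^2(\mu)$. Given a basis $(\xi_k)$ of $E$, we can therefore find such functions $\beta_l$ with $\int\xi_k\beta_l\dd\mu=\mathbf 1\{k=l\}$. Take a continuous $\beta_0:Z\to[0,1]$ with $\beta_0(z)=0$, $\beta_0(z')=1$ and a sufficiently small integral. Then $\beta=\beta_0-\sum_k\bigl(\int\xi_k\beta_0\dd\mu\bigr)\beta_k$ has the required properties.

\medskip\noindent\textbf{Step 1: The test.} By Lemma \ref{lem:generic}, it suffices to approximate a prior $f$ with $\rho^K\ne\rho^1$ for bidder 1. The continuous function $H^K-H^1$ vanishes at $0$ and $1$, but not identically. So there are $0<c_1<c_2<1$ such that the $\nu$-average of $h^K-h^1$ over $\{c_1\le\bw<c_2\}$ is some $\tau>0$.

For each $\varepsilon\in(0,1)$, repeated bisection gives $c_1\le w<w'\le c_2$ with $w'-w\le\varepsilon^2$ such that the average over $I=\{w\le\bw<w'\}$ is at least $\tau$. Let $z$ and $z'$ be the signals with values $w$ and $w'$ whose distributions are supported on $\{v^1,v^K\}$. On the compact set of signals with values in $[c_1,c_2]$, the map $\theta$ is continuous and injective. Hence the distance between $z$ and $z'$ tends to zero with $\varepsilon$.

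\medskip\noindent\textbf{Step 2: The perturbation.} Let $\kappa=\sum_k\theta^k(z)\theta^k(\cdot)/\pi^k$, and take $\beta$ from the Fact with $E=\operatorname{span}\{\theta^1,\dots,\theta^K\}$. This space contains $\kappa$ and the constants. For $\xi\in C(Z)$, define
\[
\sigma(\xi)=\xi(z')-\xi(z)-\varepsilon\int\kappa\xi\dd\mu,\qquad\Pi\xi=\xi-\sigma(\xi)\beta .
\]
Since $\sigma(\beta)=1$, we have $\sigma\circ\Pi=0$. The operator $\Pi$ also preserves integrals against all elements of $E$. Let $\Pi_j$ denote $\Pi$ acting on the $j$-th argument of a function on $Z^N$. These operators commute. Put
\[
\tilde f=\Pi_1\cdots\Pi_Nf .
\]
Then $\tilde f$ is continuous, integrates to one, and is symmetric if $f$ is.

The norms of the $\Pi_j$ are bounded independently of $\varepsilon$. By uniform continuity of $f$, $\|\Pi_jf-f\|\to0$ as $\varepsilon\to0$. Hence
\[
\|\tilde f-f\|\le\sum_j\bigl\|\Pi_1\cdots\Pi_{j-1}(\Pi_jf-f)\bigr\|\to0,
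\]
and $\tilde f$ is a prior for small $\varepsilon$.

\medskip\noindent\textbf{Step 3: The test fails.} Mark quantities computed under $\tilde f$ with a tilde. Since integrals against $E$ are preserved, $\tilde\pi^k=\pi^k$. Therefore $\tilde g_{(z,m)}(y)=\int\kappa\tilde f(\cdot,y)\dd\mu$, and
\[
D_{\tilde f}(y)=-\sigma\bigl(\tilde f(\cdot,y)\bigr)=0\qquad\text{for all }y .
\]
We use this identity to eliminate $\tilde f(z,\cdot)$ from $\Gamma_{\tilde f}$. Since $\tilde a_{(z,m)}-w\tilde g_{(z,m)}=w(1-w)(\tilde h^K-\tilde h^1)$, we get
\[
\Gamma_{\tilde f}=\int_I\Bigl[\varepsilon w(1-w)(\tilde h^K-\tilde h^1)-(w'-w)\tilde f(z',\cdot)\Bigr]\dd\nu .
\]
As $\tilde h^k\to h^k$ uniformly, for small $\varepsilon$ this is at least $\nu(I)\bigl[\varepsilon c_1(1-c_2)\tau/2-\varepsilon^2\|\tilde f\|\bigr]>0$.\qed

\subsection{Proof of Proposition \ref{prop:rate}}

The letters $C$ and $C'$ denote positive constants that may change from line to line and do not depend on $\gamma$ or on the mechanism. The priors $f_\gamma$ have common marginals and common positive upper and lower bounds. Let $h^k,H^k,\rho^k$ refer to $f$, and let $h^k_\gamma,H^k_\gamma$ refer to $f_\gamma$. For all $k$ and $l$,
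\begin{equation}\label{eq:diff}
h^k_\gamma-h^l_\gamma=\gamma(h^k-h^l).
\end{equation}

\noindent\textbf{Step 1: The gradient of the misspecified payoff.} Fix a bidder and $k,l\ge2$ with $\rho^k\ne\rho^l$. Fix an individually rational equilibrium of a mechanism without subsidies under $f_\gamma$. Index the bidder's misspecified types by $u=(u_2,\dots,u_K)$, where $u_n=v^n\theta^n$, so that $w=\sum_nu_n$. Let
\[
Q^n(u)=\int x_uh^n_\gamma\dd\nu,\qquad T^n(u)=\int p_uh^n_\gamma\dd\nu,\qquad e(u)=\int|x_u-x^*_u|\dd\nu .
\]
Call a type regular if it optimizes and has a nonnegative payoff. For regular $u$, \eqref{eq:mass} and \eqref{eq:diff} give $|T^n(u)-T^1(u)|\le C\gamma w\,[G(w)+e(u)]$. Also $|Q^n(u)-H^n_\gamma(w)|\le Ce(u)$. Define
\[
U(u)=\sup_{u'\text{ regular}}\Bigl\{\sum_{n\ge2}u_n\Bigl[Q^n(u')-\frac{T^n(u')-T^1(u')}{v^n}\Bigr]-T^1(u')\Bigr\}.
\]
The expression in braces is the payoff of $u$ from imitating $u'$. The function $U$ is convex and Lipschitz, and at regular $u$ the supremum is attained at $u'=u$. So for almost every $u$, $\partial_nU(u)$ equals the square bracket evaluated at $u$, and
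\begin{equation}\label{eq:grad}
|\partial_nU(u)-H^n_\gamma(w)|\le C\bigl[e(u)+\gamma wG(w)\bigr].
\end{equation}

\noindent\textbf{Step 2: The lower bound.} Fix a smooth nonzero $\zeta\ge0$ with compact support in $\{u:u_n>0\text{ for all }n,\ w<1\}$. For $0<c\le v^2$, let $\zeta_c(u)=\zeta(u/c)$. Its support lies in the interior of the type space. Integration by parts gives $\int(\partial_kU\,\partial_l\zeta_c-\partial_lU\,\partial_k\zeta_c)\dd u=0$. By \eqref{eq:grad}, the integral
\[
J=\int\bigl[H^k_\gamma(w)\,\partial_l\zeta_c-H^l_\gamma(w)\,\partial_k\zeta_c\bigr]\dd u
\]
therefore satisfies, with $C$ independent of $c$,
\begin{equation}\label{eq:J}
|J|\le Cc^{-1}\int e\dd\mu+C\gamma c^{K-1}G(c).
\end{equation}
Any continuous function of $w$ integrates to zero against $\partial_k\zeta_c-\partial_l\zeta_c$, because $w$ is constant in the direction of this derivative. Using \eqref{eq:diff} and changing variables, we find
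\begin{align*}
J&=\gamma c^{K-2}\int(H^k-H^l)(cw)\,\partial_k\zeta\dd u\\
&=\gamma c^{K-2}G(c)\Bigl[(\rho^k-\rho^l)\int w^d\,\partial_k\zeta\dd u+o(1)\Bigr].
\end{align*}
Here $o(1)$ does not depend on $\gamma$ and vanishes as $c\downarrow0$. Moreover $\int w^d\,\partial_k\zeta\dd u=-d\int w^{d-1}\zeta\dd u\ne0$. Fix $c$, independently of $\gamma$, so small that $J\neq0$ and the last term in \eqref{eq:J} is at most $|J|/2$. Then $\int e\dd\mu\ge C'\gamma$.

Under $\mu$, the value $w$ has a bounded density, so $\mu^N(|w-\bw|<\varepsilon)\le C\varepsilon$. By \eqref{eq:loss}, the loss is at least $(1-\lambda)(\min f_\gamma)\,\varepsilon\,(C'\gamma-C\varepsilon)$ for every $\varepsilon>0$. Taking $\varepsilon=C'\gamma/(2C)$ proves the lower bound.

\medskip\noindent\textbf{Step 3: The upper bound.} For a misspecified type, $a_t-w_tg_t=\sum_n\theta^n(v^n-w_t)(h^n_\gamma-h^1_\gamma)$. By \eqref{eq:diff}, there is $\delta=C\gamma>0$ such that all types of all bidders satisfy
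\[
(w_t-\delta)g_t\le a_t\le(w_t+\delta)g_t .
\]
Consider the second-price auction whose bids are the multiples of $\delta$ in $[0,1+2\delta]$, with ties broken by index. Let $b^-$ be the largest bid not exceeding $\max\{w_t-\delta,0\}$, and let $b^+$ be the smallest bid not below $w_t+\delta$. Raising a lower bid to $b^-$ only adds wins at prices of at most $w_t-\delta$. Lowering a higher bid to $b^+$ only removes wins at prices of at least $w_t+\delta$. So against any strategies, type $t$ has a best reply within $2\delta$ of $w_t$.

A Bayesian game with finitely many players and actions, independent types in compact metric spaces, and bounded continuous payoffs has an equilibrium in mixed strategies \citep[Theorem 1]{MW85}. Apply this to the game in which signals are drawn from $\mu^N$, sophistication is drawn as in our model, and type $t$ of bidder $i$ has payoff
\[
a_t(y)q_i(b)-g_t(y)p_i(b)-\max\{|b_i-w_t|-2\delta,\,0\}.
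\]
Some maximizer of \eqref{eq:payoff} always avoids the penalty in the last term. Hence almost every type avoids the penalty and maximizes \eqref{eq:payoff}. We have found a data-driven equilibrium in which bids are within $2\delta$ of values. It is individually rational because a bid of zero never pays anything.

The realized loss is at most $4\delta$. It is zero unless two values are within $4\delta$ of each other, which has probability at most $C\delta$. The expected loss is thus at most $C\gamma^2$.\qed

\subsection{Proof of Proposition \ref{prop:subsidy}}

Let $\mathcal G$ be the set of priors such that, for every bidder and every $z\in Z$, the functions $h^1,\dots,h^K,f(z,\cdot)$ are linearly independent. Their Gram determinant is continuous in $(f,z)$ and $Z$ is compact, so $\mathcal G$ is open.

\medskip\noindent\textbf{Step 1: The mechanism.} Let $f\in\mathcal G$. Bidders report types, and the highest reported value wins. For a fixed bidder, choose continuous functions $\hat h^l$ with $\int h^k\hat h^l\dd\nu=\mathbf 1\{k=l\}$. If she reports $t$ and the others report signals $y$, she pays
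\[
p^0_t(y)+M\bigl(\|g_t\|_2^2-2g_t(y)\bigr).
\]
Here $\|\cdot\|_2$ is the norm of $L^2(\nu)$, $M$ is a large constant, and
\[
p^0_{(z,r)}=\bw\,\mathbf 1\{\bw<w(z)\},\qquad p^0_{(z,m)}=\sum_kv^kH^k(w(z))\,\hat h^k .
\]
These payments are bounded. Suppose the opponents report truthfully.

Under $p^0$ alone, a rational type who is restricted to rational reports faces a second-price auction. The truth is optimal for her and yields a nonnegative payoff. A misspecified type obtains exactly zero from every misspecified report.

The second part of the payment is a quadratic scoring rule. If type $t$ reports $t'$, she expects it to cost $M\bigl(\|g_{t'}-g_t\|_2^2-\|g_t\|_2^2\bigr)$. This is minimal and negative at $t'=t$. So truth-telling is individually rational, and it is optimal among reports of the true sophistication.

The rational and the misspecified beliefs form compact subsets of $L^2(\nu)$, and these are disjoint because $f\in\mathcal G$. They are therefore a positive distance apart. Gains from misreporting under $p^0$ are bounded, so for large $M$ no type gains by misreporting her sophistication.

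\medskip\noindent\textbf{Step 2: Density.} By the Weierstrass theorem, it suffices to approximate a polynomial prior $f$, symmetric if required. Let $E\subset C(Z)$ be spanned by $\theta^1,\dots,\theta^K$ and the polynomials whose degree is at most that of $f$. Choose orthonormal continuous functions $\xi_1,\dots,\xi_K$ that are orthogonal to $E$.

By the Fact and compactness, there are finitely many continuous functions $\zeta_n$ that are orthogonal to $E$ and to the $\xi_k$ and have no common zero. Replacing them by an orthonormal basis of their span preserves these properties. For small $\gamma>0$,
\[
\tilde f=f+\gamma\sum_{i\ne j}\Bigl[\sum_k\theta^k(z_i)\xi_k(z_j)+\sum_n\zeta_n(z_i)\zeta_n(z_j)\Bigr]
\]
is a prior, where the sum is over ordered pairs. It is symmetric if $f$ is. Fix bidder $i$ and some $j\ne i$, and let $\bar\theta^l=\int\theta^l\dd\mu$. Orthogonality gives
\begin{align*}
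\int\tilde f(z,y)\xi_l(z_j)\dd\nu(y)&=\gamma\bigl[\theta^l(z)+(N-2)\bar\theta^l\bigr],\\
\int\tilde f(z,y)\zeta_n(z_j)\dd\nu(y)&=2\gamma\zeta_n(z).
\end{align*}
By the first identity, the inner products of the functions $\tilde\pi^k\tilde h^k$ with the functions $\xi_l(z_j)$ form the positive definite matrix $\gamma\bigl[\int\theta^k\theta^l\dd\mu+(N-2)\bar\theta^k\bar\theta^l\bigr]_{k,l}$. So the $\tilde h^k$ are linearly independent. By the second identity, each $\tilde h^k$ is orthogonal to all the $\zeta_n(z_j)$, whereas no $\tilde f(z,\cdot)$ is. Hence $\tilde f\in\mathcal G$.\qed

\subsection{Proof of Proposition \ref{prop:winner}}

Suppose the loss tends to zero along a sequence of such equilibria. Repeat the proof of Lemma \ref{lem:limit}, with the bound $|p^n_t|\le Cx^n_t$ in place of \eqref{eq:mass}. This yields signed measures $P_t$ that satisfy the incentive constraints in \eqref{eq:system}. Each has total variation at most $CG(w_t)$ and is supported in $\{\bw\le w_t\}$.

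Take the two types from the proof of Theorem \ref{thm:main}(a). Inequalities \eqref{eq:two} and \eqref{eq:contra} remain valid. The measure $\Delta$ has total variation $O(G(c))$, and its support shrinks to $y^0$ as $c\downarrow0$. Both integrals in \eqref{eq:two} therefore equal $h^1(y^0)\Delta(Y)+o(G(c))$. The other terms in \eqref{eq:two} are $O(cG(c))$, so the two inequalities together give $\Delta(Y)=o(G(c))$. But then
\[
\int\psi\dd\Delta=\psi(y^0)\Delta(Y)+o(G(c))=o(G(c)),
\]
which contradicts \eqref{eq:contra}.\qed

\end{document}
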